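# The Worst-Case Accuracy of Ordinal Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal embedding, or non-metric multidimensional scaling, reconstructs points in $\mathbb R^d$ from the ranking of their distances. This paper determines its accuracy for points which are arbitrary, except that they fill the unit cube at spacing $\varepsilon$. For complete rankings, the worst-case root-mean-square error has exact order $\varepsilon^2$ in every dimension $d\ge3$, and is $\varepsilon^{2-o(1)}$ in the plane. The best earlier bound was $O(\varepsilon)$. If only triples are compared, the worst-case maximal error lies between $c\varepsilon^2$ and $C\varepsilon^{2d/(d+1)}$, against an earlier $O(\varepsilon^{1/2})$. This rules out the growth of the exponent like $2d$ which Ellenberg and Jain asked about. The first step of the analysis resembles the device behind the MINLIP estimator, which trades an unknown monotone function for Lipschitz inequalities between sorted samples. No randomness is assumed.

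## 1 INTRODUCTION

Configurations have been fitted to ranked dissimilarities since the work of Shepard [17] and Kruskal [11] in the 1960s. The supporting theory consists of (i) uniqueness results in the continuum or in the limit [17, 10, 2, 3], (ii) guarantees for random points or randomly sampled comparisons [4, 9], and (iii) deterministic error bounds in terms of the spacing $\varepsilon$ of the points [1, 5]. The present work belongs to the third group.

The known bounds in that group are far apart. Arias-Castro [1] proved an error of $O(\varepsilon)$ for complete rankings, and reported $O(\varepsilon^{1/2})$ for triple comparisons on suitable domains. Ellenberg and Jain [5] showed that the optimal exponent on the line is $1$. In higher dimensions their lower bound was $\varepsilon^{2d+o(1)}$. They asked for the optimal rate, and in particular whether it improves with $d$ as this lower bound does.

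Our approach has a parallel in system identification. Pelckmans [16] considers outputs which are an unknown monotone function of a linear expression. His MINLIP method sorts the samples and replaces that function by Lipschitz inequalities between neighbours. Accuracy then follows from a deterministic condition of excitation. We use a similar elimination and a deterministic analysis, though not the quadratic program. The discrepancy between two configurations with the same ranking turns out to be a 1-Lipschitz function of the squared distance. It remains to show that every dense configuration excites such a function at resolution $\varepsilon^2$.

Several ideas are borrowed. The change of variables in Lemma 1 is Minty's [13]. Lemma 4 is an $L^2$ estimate of the kind introduced by Falconer [6]. Lemma 5 is a tool in the tradition of Mattila [12] and Iosevich and Rudnev [8]. Its proof adapts the thickening and induction on scales by which Guth, Solomon and Wang [7] treated well-spaced planar sets, together with Wiener's majorant principle (see [14]). Proofs of the Falconer and higher-dimensional Erdős distance conjectures appeared recently [15]. Those statements concern the size of distance sets and are not used here.

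The paper has three results. After Section 2 has eliminated the monotone function, Section 3 bounds the maximal error under triple comparisons. Section 4 obtains the rate $\varepsilon^2$ for complete rankings, and Section 5 gives the matching example. Section 6 states what remains open.

## 2 Ordinal Embedding as a Monotone Model

### 2.1 The Model Class

Fix $d\ge2$ and let $\Omega=[0,1]^d$. Constants $c,C>0$ depend only on $d$ unless stated otherwise.

**Definition 1 (Isotonic Embedding).** *Let $X\subset\Omega$ be a finite set of items. A non-constant map $\phi:X\to\mathbb R^d$ is* isotonic *if, for all items,*
$$|x-x'|<|y-y'|\ \Longrightarrow\ |\phi(x)-\phi(x')|\le|\phi(y)-\phi(y')|. \tag{1}$$
*It is* weakly isotonic *if (1) is required only for $x=y$.*

The first notion corresponds to observing all distances through one unknown increasing function. The second corresponds to triple comparisons, where each item has its own function.

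**Definition 2 (Density and Error).** *Let $\varepsilon=1/N$ and partition $\Omega$ into $N^d$ cubic cells of side $\varepsilon$. The set $X$ is* $\varepsilon$-dense *if every cell contains an item. For $u:X\to\mathbb R^d$ put*
$$\|u\|_\infty=\max_x|u_x|,\qquad \|u\|_2^2=\varepsilon^d\sum_{\text{cells}}\ \max_{x\in\text{cell}}|u_x|^2 .$$
*For $s\in\{2,\infty\}$, the error of $\phi$ is $E_s=\inf_S\|S\circ\phi-\mathrm{id}\|_s$, where $S$ ranges over the similarities of $\mathbb R^d$.*

Up to constants, density is the Hausdorff distance condition of [1, 5]. One has $E_2\le E_\infty$. If the cells hold boundedly many items, $E_2$ is comparable to the usual Procrustes error. Since $E_\infty\le\sqrt d$, the upper bounds need only be proved for small $\varepsilon$.

### 2.2 Elimination of the Monotone Function

The following is the counterpart of Lemma 1 in [16].

**Lemma 1 (Lipschitz Transformation).** *Put $u_x=\phi(x)-x$ and $z_x=(\phi(x)+x)/2$, and suppose $\|u\|_\infty\le\varepsilon$. If $\phi$ is isotonic, there is a 1-Lipschitz function $e:\mathbb R\to\mathbb R$ with $e(0)=0$ and*
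$$\big|(z_x-z_y)\cdot(u_x-u_y)-e(|z_x-z_y|^2)\big|\le\varepsilon^2\qquad(x,y\in X).$$
*If $\phi$ is weakly isotonic, the same holds with $e$ depending on $x$.*

**Proof:** To a pair $(x,y)$ attach $\sigma=|z_x-z_y|^2+|u_x-u_y|^2/4$ and $h=(z_x-z_y)\cdot(u_x-u_y)$. Its true and embedded squared distances are $\sigma-h$ and $\sigma+h$. For two pairs, (1) therefore gives $(\sigma-\sigma')^2-(h-h')^2\ge0$. Sort the pairs by $\sigma$, including $(x,x)$, interpolate $h$ linearly between neighbours, and extend by constants. This defines $e$, and the claim follows from $|u_x-u_y|^2/4\le\varepsilon^2$. In the weakly isotonic case, do this for each fixed $x$. ∎

In the situation of Lemma 1, we represent an item $x$ by its midpoint $p=z_x$ and let it keep the cell of $x$. Write
$$h_u(p,q)=(p-q)\cdot(u_p-u_q).$$
Let $\mathcal L$ be the space of maps $\ell(z)=\kappa z+Wz+b$ with $\kappa\in\mathbb R$ and $W$ skew-symmetric. These satisfy $h_\ell(p,q)=\kappa|p-q|^2$.

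Let $m=m_s=\min_{\ell\in\mathcal L}\|u-\ell\|_s\le\varepsilon$. A minimizer has $\|\ell\|_2\le2\varepsilon$, so its coefficients are $O(\varepsilon)$. The similarity $S(y)=\exp(-\kappa I-W)y-b$ satisfies $S\phi(x)-x=u_x-\ell(z_x)+O(\varepsilon^2)$. Hence
$$E_s\le m_s+C\varepsilon^2. \tag{2}$$
If $m>0$, put $v=(u-\ell)/m$ and replace $e(r)$ by $e(r)-\kappa r$. Then $e$ is 2-Lipschitz, and
$$\|v\|_s=1=\min_{\ell'\in\mathcal L}\|v-\ell'\|_s,\qquad \big|m\,h_v(p,q)-e(|p-q|^2)\big|\le\varepsilon^2 . \tag{3}$$

Both upper bounds will be proved by showing that, if $m$ is too large, $v$ converges to an element of $\mathcal L$. The limit is recognized as follows.

**Lemma 2 (Infinitesimal Rigidity).** *Let $w:(0,1)^d\to\mathbb R^d$ be integrable. Suppose that for each orthogonal $O$ one has $h_w(x,x+y)=h_w(x,x+Oy)$ for almost all $(x,y)$ such that $|y|<1/2$ and the three points lie in the cube. Then $w\in\mathcal L$.*

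**Proof:** Mollifications of $w$ satisfy the same identity on smaller cubes, and $\mathcal L$ is finite-dimensional. We may thus take $w$ smooth. For a unit vector $n$,
$$h_w(x,x+tn)=t^2\,n\cdot\partial_nw(x)+\tfrac12t^3\,n\cdot\partial_n^2w(x)+O(t^4)$$
does not depend on $n$. So $n\cdot\partial_nw=\kappa(x)$, and $\partial_n\kappa$ is independent of $n$. Being odd in $n$, it vanishes. Then $w-\kappa x$ has a skew-symmetric Jacobian everywhere, and such a field is affine. ∎

### 2.3 Consistency

We use one earlier result [1, Theorem 1], which extends [10]: *a non-constant weakly isotonic map from a bounded connected open subset of $\mathbb R^d$ into $\mathbb R^d$ is a similarity.*

**Lemma 3 (Uniform Consistency).** *As $\varepsilon\to0$, one has $E_\infty\to0$ uniformly over $\varepsilon$-dense sets and weakly isotonic maps.*

**Proof:** Take a sequence with $\varepsilon\to0$, and normalize $\phi(X)$ to contain $0$ and have diameter $1$. Along a subsequence, the graphs of $\phi$ converge in Hausdorff distance to a compact set $\Gamma$ which projects onto $\Omega$. The triple implication passes to points of $\Gamma$. Hence a selection of $\Gamma$ agrees on the open cube with a map $S$ which is a similarity or a constant.

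Let $(x,x')\in\Gamma$. Take interior points $y\to x$, $y\ne x$, and interior points $y'$ with $|y-y'|=2|y-x|$. Then $|Sy-x'|\le|Sy-Sy'|\to0$, so $x'=Sx$. Thus $\Gamma$ is the graph of $S$, which is non-constant by the normalization. So $E_\infty\to0$ along a subsequence of every sequence, which suffices. ∎

Some notation is shared by the next two sections. A *transversal* $P$ consists of one item from each cell, and $\mathbb E_p=\varepsilon^d\sum_{p\in P}$ is the plain average over it. A ball of radius $r$ contains at most $C(1+r/\varepsilon)^d$ of its points. Weak limits on a transversal refer to the associated step functions on the cells.

Fourier transforms are $\hat\mu(\lambda)=\int e^{i\lambda r}d\mu(r)$. Fix an even Schwartz function $k>0$ with $\int k=1$ and $\hat k$ supported in $[-1,1]$, and put $k_t(r)=k(r/t)/t$.

## 3 TRIPLE COMPARISONS

### 3.1 Excitation by Bisectors

The signed distance from $p$ to the bisector of $o$ and $q$ is
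$$\Delta_o(p,q)=\frac{|p-q|^2-|p-o|^2}{2|q-o|}.$$
A comparison is informative when this number is small.

**Lemma 4 (Near Ties).** *Let $o\in[-1,2]^d$. Let $|a_p|,|b_q|\le1$ be weights on a transversal, with $b_q=0$ for $|q-o|<r_0$. Let $\delta,t\in(0,1]$, and let $\psi$ be a Schwartz function with $\hat\psi$ supported in $[-1/\delta,1/\delta]$ and $|\hat\psi(\lambda)|\le\min(1,t+t|\lambda|)$. Then*
$$\big|\mathbb E_p\mathbb E_q\,a_pb_q\,\psi(\Delta_o(p,q))\big|\le C(r_0)\big(t^{1/2}+\varepsilon^d\delta^{-(d+1)/2}\big).$$

**Proof:** Move the origin to $o$, so that $\Delta_o=|q|/2-p\cdot q/|q|$. Put $\hat a(\xi)=\mathbb E_pa_pe^{ip\cdot\xi}$. For $\Lambda\ge1$, a Gaussian majorant gives
$$\int_{|\xi|\le2\Lambda}|\hat a|^2\le C\Lambda^d\,\mathbb E_p\mathbb E_{p'}e^{-\Lambda^2|p-p'|^2/4}\le C(1+\varepsilon\Lambda)^d .$$

Apply Fourier inversion to $\psi$. The frequencies $|\lambda|<1$ contribute $O(t)$. A dyadic block contributes $\mathbb E_qb_qF(q)/2\pi$, where
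$$F(y)=\int_{\Lambda\le|\lambda|<2\Lambda}\hat\psi(\lambda)\,e^{-i\lambda|y|/2}\,\hat a(\lambda y/|y|)\,d\lambda .$$
On the annulus $U=\{r_0/2\le|y|\le C\}$, Plancherel's theorem in the radial variable yields
$$\int_U|F|^2\le C\min(1,t\Lambda)^2\Lambda^{1-d}(1+\varepsilon\Lambda)^d .$$
A derivative of order $j$ produces integrals of the same form, with at most $j$ factors $\lambda$, with $a_p$ multiplied by monomials in $p$, and with bounded factors depending on $y$. So the same bound holds for $\Lambda^{-|\alpha|}\partial^\alpha F$, $|\alpha|\le d$.

By Sobolev's inequality,
$$|F(q)|^2\le C\Lambda^d\sum_{|\alpha|\le d}\Lambda^{-2|\alpha|}\int_{B(q,\,r_0/(2\Lambda))}|\partial^\alpha F|^2 .$$
These balls overlap at most $C(1+1/(\varepsilon\Lambda))^d$ times. Hence
$$|\mathbb E_qb_qF(q)|\le C\min(1,t\Lambda)\,\Lambda^{(1-d)/2}(1+\varepsilon\Lambda)^d .$$
Summing over dyadic $\Lambda\le1/\delta$ proves the claim. ∎

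### 3.2 Accuracy of Every Item

**Theorem 1 (Maximal Error).** *If $X$ is $\varepsilon$-dense and $\phi$ is weakly isotonic, then*
$$E_\infty\le C\varepsilon^{\theta},\qquad\theta=\frac{2d}{d+1}.$$

Thus every item, even one in a corner of the cube, is located much more finely than the spacing.

**Proof:** We first show that $\|u\|_\infty\le\varepsilon$ implies $m=m_\infty\le C\varepsilon^\theta$. If not, there is a sequence with $m/\varepsilon^\theta\to\infty$, and hence $\varepsilon\to0$. Choose a transversal in each instance. Along a subsequence, $v$ has a weak-* limit $\bar v\in L^\infty$ on these transversals.

Call $(o,\xi)$ a *limit pair* if, along a further subsequence, there are items $o'\to o$ with $v_{o'}\to\xi$. Fix one, and put $H=h_v(p,o')-h_v(p,q)$. By (3), applied with the function $e$ belonging to $p$,
$$m|H|\le C|\Delta_{o'}(p,q)|+2\varepsilon^2 .$$
Let $\delta=(m\varepsilon^\theta)^{1/2}$, so that $\delta/m\to0$ and $\varepsilon^d\delta^{-(d+1)/2}\to0$. With $\tilde k(r)=(1+r^2)k(r)$, which is also band-limited, we get
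$$k_\delta(\Delta_{o'})|H|\le C(\delta/m)\,\tilde k_\delta(\Delta_{o'}).$$

Let $a,b$ be continuous and compactly supported in the open cube, with $o\notin\operatorname{supp}b$. Lemma 4 with $t=1$ shows that $\mathbb E_p\mathbb E_q\,a(p)b(q)k_\delta(\Delta_{o'})H\to0$.

The function $H$ is a sum of boundedly many products of a bounded function of $p$ and a bounded function of $q$. Lemma 4, applied to $k_\delta-k_t$, therefore lets us replace $k_\delta$ by $k_t$ at a cost $O(t^{1/2})+o(1)$. For fixed $t$ we can pass to the limit, and obtain
$$\iint a(x)b(y)\,k_t(\Delta_o(x,y))\,\big[(x-o)\cdot(\bar v(x)-\xi)-h_{\bar v}(x,y)\big]\,dx\,dy=O(t^{1/2}). \tag{4}$$

As $t\to0$, $k_t(\Delta_o(x,y))\,dx$ tends to surface measure on the bisector of $o$ and $y$. So if (4) holds for all such $a,b$ with a *continuous* function in the bracket, that function vanishes at all interior $(x,y)$ with $y\ne o$ and $|x-y|=|x-o|$.

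Apply this first to the difference of (4) for two limit pairs $(o,\xi)$ and $(o,\xi')$. It gives $(x-o)\cdot(\xi-\xi')=0$ for all interior $x$ with $0<|x-o|<1/2$, so $\xi=\xi'$. The limit pairs form a compact set projecting onto $\Omega$. This set is thus the graph of a continuous function $w$, and $v\to w$ uniformly. In particular $\bar v=w$.

The bracket in (4) is now continuous. Hence $h_w(x,o)=h_w(x,y)$ for interior points with $|x-o|=|x-y|$. Lemma 2 gives $w\in\mathcal L$, contradicting (3).

For a general $\phi$, let $\mu=\max(\varepsilon,E_\infty)$, which is small by Lemma 3. Choose a reciprocal integer $\varepsilon'\in[3\mu,6\mu]$. Then $X$ is $\varepsilon'$-dense, and $\|u\|_\infty\le\varepsilon'$ after a similarity. The first part and (2) give $E_\infty\le C\mu^\theta$. Since $\theta>1$ and $\mu$ is small, $\mu=E_\infty$ is impossible. Therefore $\mu=\varepsilon$. ∎

## 4 COMPLETE RANKINGS

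### 4.1 Excitation by Distances

Put $\omega=1$ for $d\ge3$. For $d=2$ put $\omega=\exp\big(C_0\sqrt{\log(1/\varepsilon)}\big)$, with $C_0$ a large constant.

**Lemma 5 (Spectrum of the Squared Distances).** *Let $a,b$ be real weights on transversals $P,Q$, with $\mathbb E_pa_p^2\le1$ and $\mathbb E_qb_q^2\le1$. Put $Z(\lambda)=\mathbb E_p\mathbb E_q\,a_pb_qe^{i\lambda|p-q|^2}$. Then*
$$|Z(\lambda)|\le C(1+|\lambda|)^{-d/2}\qquad(|\lambda|\le\varepsilon^{-1}),$$
$$\int_{\Lambda\le|\lambda|\le2\Lambda}|Z|^2\le C\omega\,(\varepsilon^2\Lambda)^{d-1}\qquad(\varepsilon^{-1}\le\Lambda\le\varepsilon^{-2}).$$

**Proof:** *Windows.* For a finite complex measure on $\mathbb R$, define a norm by $[\mu]_h^2=\sum_{j\in\mathbb Z}|\mu|([jh,jh+h))^2$. Then
$$[\mu]_h^2\le2[\mu]_{h'}^2\quad(h\le h'),\qquad\int_{-1/h}^{1/h}|\hat\mu|^2\le Ch^{-1}[\mu]_h^2 . \tag{5}$$
The first inequality holds because a short window meets at most two long ones. The second follows by integrating $|\hat\mu|^2$ against a triangular weight, whose transform is the Fejér kernel. That kernel is nonnegative, so for $\mu\ge0$ one also has
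$$[\mu]_h^2\le Ch\int_{-1/h}^{1/h}|\hat\mu|^2 . \tag{6}$$

*The quantity to be bounded.* Call a finite family of points *spread* if each unit ball contains at most $C_1$ members. Choose $C_1$ so that $\varepsilon^{-1}(P\cup Q)$ is spread, and let $R_0=3\sqrt d/\varepsilon$, which bounds its diameter. For real weights on a spread family, put $\nu_{ab}=\sum a_pb_q\delta_{|p-q|^2}$ and $\|a\|^2=\sum a_p^2$.

Take $\eta=0$ if $d\ge3$ and $\eta\in(0,1]$ if $d=2$, and set $\gamma=2d-2+\eta$. No constant $C$ below depends on $\eta$. Let $A$ be the least number such that
$$[\nu_{ab}]_1^2\le AR^\gamma\|a\|^2\|b\|^2$$
for all $1\le R\le R_0$, all spread families of diameter at most $R$, and all weights. It is finite by the bound on total mass. Fix such a family and such an $R$, with $\|a\|,\|b\|\le1$.

The localized measure $\nu^r=\sum|a_pa_q|e^{-|p-q|^2/r^2}\delta_{|p-q|^2}$ satisfies
$$[\nu^r]_1^2\le C(1+Ar^\gamma)\qquad(r>0). \tag{7}$$
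For $r\le1$ its total mass is bounded. For $L\ge1$, each pair at distance at most $L$ lies in one cube of a boundedly overlapping cover by cubes of side $2L$. By the triangle inequality, these pairs together have window norm at most $CA^{1/2}L^{\gamma/2}$. For $r\ge1$, summing over $L=2^jr$ with the Gaussian weights gives (7).

*The dual measure.* For $s>0$ and $\zeta=s+i\tau$, the Gaussian integral gives
$$G_{ab}(\tau):=\zeta^{-d/2}\sum a_pb_qe^{-|p-q|^2/\zeta}=\pi^{-d/2}\int e^{-\zeta|\xi|^2}\tilde a(\xi)\overline{\tilde b(\xi)}\,d\xi,$$
where $\tilde a(\xi)=\sum a_pe^{2ip\cdot\xi}$. Pushing forward by $\xi\mapsto|\xi|^2$ shows that $G_{ab}(\tau)=\hat\mu_{ab}(-\tau)$, where
$$\mu_{aa}\ge0,\qquad|\mu_{ab}|\le\tfrac12(\mu_{aa}+\mu_{bb}).$$
As the family is spread, it follows that
$$|G_{ab}(\tau)|\le\tfrac12\big(G_{aa}(0)+G_{bb}(0)\big)\le C(1+s^{-d/2}). \tag{8}$$
Write $1/\zeta=\beta-i\lambda$. On $\tau\ge2s$, the map $\tau\mapsto\lambda$ is a bijection onto $(0,2/(5s)]$, and
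$$\frac4{5\tau}\le\lambda\le\frac1\tau,\qquad\frac{4s}{5\tau^2}\le\beta\le\frac s{\tau^2},\qquad\Big|\frac{d\lambda}{d\tau}\Big|\asymp\tau^{-2}.$$

*Small $\tau$.* Let $s\le1\le D$. By (8), the range $|\tau|\le2s$ contributes at most $Cs^{1-d}$ to $\int|G_{aa}|^2$.

Consider next $\tau\in[T,2T]$ with $2s\le T\le1/D$. Here $\beta\in[\beta_0/5,\beta_0]$, where $\beta_0=s/T^2$. For $y\ge0$ expand
$$e^{-\beta y}=\sum_{j\ge0}\Big(\frac{\beta_0-\beta}{0.9\beta_0}\Big)^j\cdot\frac{(0.9\beta_0y)^j}{j!}e^{-\beta_0y}.$$
The first factor is at most $(8/9)^j$. The second does not depend on $\tau$ and is at most $e^{-y/r^2}$, where $r^2=10T^2/s$. Change variables to $\lambda$, and apply Minkowski's inequality, (5) and (7):
$$\int_T^{2T}|G_{aa}|^2\le CT^{1-d}[\nu^r]_T^2\le CT^{1-d}\big(1+AT^\gamma s^{-\gamma/2}\big).$$
Summing over dyadic $T$, and using the symmetry in $\tau$, gives
$$\int_{|\tau|\le1/D}|G_{aa}|^2\le Cs^{-\gamma/2}\big(1+AD^{1-d-\eta}\big).$$

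*Large $\tau$.* Positivity of $\mu_{aa}$ and $\mu_{bb}$ extends this bound to long intervals. For $s\le1$ and $\Lambda\le1$, (5) and (6) give
$$\int_{|\tau|\le1/\Lambda}|G_{ab}|^2\le\frac C\Lambda\big([\mu_{aa}]_D^2+[\mu_{bb}]_D^2\big)\le\frac C\Lambda\,s^{-\gamma/2}B,\qquad B:=D+AD^{2-d-\eta}. \tag{9}$$

*Return to the distances.* Let $R^{-2}\le\Lambda\le1$ and choose $s=(5R\Lambda)^{-2}$. Each $\lambda\in[\Lambda,2\Lambda]$ then comes from some $\tau\ge2s$, with $2/(5\Lambda)\le\tau\le1/\Lambda$ and $\beta\le1/(4R^2)$.

Put the origin at a member of the family. Then $|p-q|^2/R^2$ is a sum of $4d$ products of a function of $p$ and a function of $q$, each bounded by one. Expanding $e^{\beta|p-q|^2}$ in its power series gives
$$\hat\nu_{ab}(\lambda)=\zeta^{d/2}\sum_jc_j(\lambda)\,G_{a_jb_j}(\tau),$$
where the weights $a_j,b_j$ do not depend on $\lambda$, have norm at most one, and $\sum_j\sup|c_j|\le e^d$. From (8) and (9) we obtain
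$$|\hat\nu_{ab}(\lambda)|\le C\lambda^{-d/2}(1+R\lambda)^d\qquad(R^{-2}\le\lambda\le1), \tag{10}$$
$$\int_\Lambda^{2\Lambda}|\hat\nu_{ab}|^2\le C\Lambda^{1-d}(R\Lambda)^\gamma B\le CR^\gamma\Lambda^{d-1}B\qquad(R^{-1}\le\Lambda\le1). \tag{11}$$

*Closing the estimate.* By (10) and the trivial bound $|\hat\nu_{ab}|\le CR^d$, the range $|\lambda|\le1/R$ contributes at most $CR^{2d-2}$ to $\int|\hat\nu_{ab}|^2$. With (11), this gives $\int_{-1}^1|\hat\nu_{ab}|^2\le CR^\gamma B$. Applying (6) to the weights $|a|,|b|$, we conclude that
$$A\le C_2\big(D+AD^{2-d-\eta}\big)$$
for some $C_2\ge1$. The choice $D=(2C_2)^{1/(d-2+\eta)}$ gives $A\le2C_2D$, and so $B\le2D$. For $d=2$ take $\eta=(\log R_0)^{-1/2}$. In all dimensions $BR_0^\eta\le C\omega$.

Finally, $Z(\lambda)=\varepsilon^d\hat\nu(\varepsilon^2\lambda)$ for the family $\varepsilon^{-1}(P\cup Q)$ with weights $\varepsilon^{d/2}a$ and $\varepsilon^{d/2}b$. The two claims are (10) and (11) with $R=R_0$, together with $|Z|\le1$. ∎

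Set $\rho=\varepsilon^2$ for $d\ge3$, and $\rho=\varepsilon^2\omega\log^2(1/\varepsilon)$ for $d=2$. For a kernel $K$ on a pair of transversals, let
$$\|K\|_{\rm op}=\sup|\mathbb E_p\mathbb E_q\,a_pb_qK(p,q)|,$$
with the supremum over the weights of Lemma 5. A function $g$ on $\mathbb R$ stands for the kernel $g(|p-q|^2)$.

**Lemma 6 (Sampling a Lipschitz Function).** *Let $g$ and $f$ be supported in $[0,1]$.*

1. *If $g$ is 1-Lipschitz, then $\|g-g*k_\varepsilon\|_{\rm op}\le C\big(\rho+\sqrt{\rho\|g\|_{L^1}}\big)$.*
2. *If $|f|\le1$, $f$ is $(1/m)$-Lipschitz and $\rho\le m\le t\le1$, then $\|f-f*k_t\|_{\rm op}\le C\big(t^{1/2}+(\rho/m)^{1/3}\big)$.*

**Proof:** For $\varepsilon^2\le\delta\le t$, the pairing of $g*(k_\delta-k_t)$ with weights $a,b$ is at most
$$C\int_{|\lambda|\le1/\delta}\min(1,t|\lambda|)\,|\hat g(\lambda)|\,|Z(\lambda)|\,d\lambda. \tag{12}$$

For item 1, take $\delta=\varepsilon^2$ and $t=\varepsilon$. Then $|g-g*k_\delta|\le C\varepsilon^2$. The Lipschitz property also gives
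$$\int_{\Lambda\le|\lambda|\le2\Lambda}|\hat g|^2\le C\|g-g(\cdot+1/\Lambda)\|_{L^2}^2\le C\|g\|_{L^1}/\Lambda .$$
Apply Cauchy–Schwarz and Lemma 5 to each dyadic block of (12). Its contribution is at most $C\varepsilon\|g\|_{L^1}^{1/2}$, multiplied by $\Lambda^{(2-d)/2}$ for $1\le\Lambda<1/\varepsilon$ and by $(\varepsilon^2\Lambda)^{(d-2)/2}$ for $\Lambda\ge1/\varepsilon$. These factors sum to $O(1)$ for $d\ge3$, and to $O(\log(1/\varepsilon))$ for $d=2$. The range $|\lambda|\le2$ contributes at most $C\varepsilon\|g\|_{L^1}\le C\varepsilon\|g\|_{L^1}^{1/2}$.

For item 2, take $\delta=\rho^{1/3}m^{2/3}$. Then $|f-f*k_\delta|\le C\delta/m$. Since $\|f\|_{L^2}\le1$, Cauchy–Schwarz and Lemma 5 bound (12), with $f$ in place of $g$, by $C(t+\rho/\delta)^{1/2}$. ∎

### 4.2 Accuracy at the Optimal Rate

**Theorem 2 (Root-Mean-Square Error).** *If $X$ is $\varepsilon$-dense and $\phi$ is isotonic, then*
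$$E_2\le C\varepsilon^2\quad(d\ge3),\qquad E_2\le C\varepsilon^2\exp\big(C\sqrt{\log(1/\varepsilon)}\big)\quad(d=2).$$

The bound holds for every embedding which reproduces the ranking, whichever algorithm found it.

**Proof:** By Theorem 1 we may assume $\|u\|_\infty\le\varepsilon$. By (2) it suffices to prove $m=m_2\le C\rho$. Suppose instead that $m/\rho\to\infty$ along a sequence, so that $\varepsilon\to0$. Fix a transversal $Q$ in each instance, and pass to a subsequence on which $v$ has a weak limit $\bar v\in L^2$ on $Q$.

Let $0\le\chi\le1$ be smooth, with support in a compact interval $J\subset(0,1/4)$. Constants may now depend on $\chi$.

*Step 1: $e$ is of size $m$ apart from a negligible part.* For every item $p$, every transversal and every $r\in J$,
$$c_3\le\mathbb E_q\,k_\varepsilon(|p-q|^2-r)\le C_3 . \tag{13}$$
Indeed, moving $p$ and $q$ to any points of their cells changes $|p-q|^2$ by $O(\varepsilon)$. For $x\in\Omega$, the set $\{y\in\Omega:\big||x-y|^2-r\big|\le t\}$ has volume at most $Ct$. For $t=\varepsilon$ it has volume at least $c\varepsilon$, because $\Omega$ contains an orthant of $B(x,1/2)$. As $k$ is positive and rapidly decreasing, (13) follows.

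Let $Q'=\{q\in Q:|v_q|\le M\}$, where the constant $M$ satisfies $2C_3M^{-2}\le c_3/2$. At most a fraction $M^{-2}$ of $Q$ lies outside $Q'$. By (3), $|e(|p-q|^2)|\le M'm$ on $Q'\times Q'$ for a constant $M'$. Define
$$g=\chi\,(|e|-M'm)_+,\qquad f=\chi\,\max\big(-M',\min(M',e/m)\big).$$
The function $g$ is nonnegative and $C$-Lipschitz, and its kernel vanishes on $Q'\times Q'$. By (13) and Lemma 6,
$$\tfrac12c_3\|g\|_{L^1}\le\mathbb E_p\mathbb E_q\,1_{Q'}(p)1_{Q'}(q)\,(g*k_\varepsilon-g)(|p-q|^2)\le C\big(\rho+\sqrt{\rho\|g\|_{L^1}}\big).$$
Hence $\|g\|_{L^1}\le C\rho$.

On any pair of transversals, (13) and Schur's test give $\|g*k_\varepsilon\|_{\rm op}\le C\rho$. Lemma 6 then gives $\|g\|_{\rm op}\le C\rho$. Since $|\chi h_v-f|\le(g+\varepsilon^2)/m$ entrywise,
$$\|\chi h_v-f\|_{\rm op}\le C\rho/m\to0 .$$

*Step 2: the weak limit lies in $\mathcal L$.* The functions $f$ are uniformly bounded and $(C/m)$-Lipschitz. Along a further subsequence they have a weak-* limit $\bar f$, and $f*k_t\to\bar f*k_t$ uniformly for fixed $t$. By Lemma 6, for any choice of transversals,
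$$\limsup\|\chi h_v-\bar f*k_t\|_{\rm op}\le Ct^{1/2}. \tag{14}$$
Test this on $Q\times Q$ with continuous weights, and let $t\to0$. It follows that
$$\chi(|x-y|^2)\,h_{\bar v}(x,y)=\bar f(|x-y|^2)\quad\text{almost everywhere.}$$
The limit $\bar v$ was fixed before $\chi$, and $\chi$ is arbitrary. So Lemma 2 applies, and $\bar v\in\mathcal L$.

*Step 3: the convergence is strong.* Take $\chi=1$ on $[0.01,0.16]$ and put $w=v-\bar v$. As $h_{\bar v}(x,y)=\kappa|x-y|^2$, the function $\bar f(r)=\kappa r\chi(r)$ is continuous. Letting $t\to0$ in (14) gives
$$\|\chi h_w\|_{\rm op}\to0. \tag{15}$$

Let the transversal $P$ maximize $|w|$ in each cell. Cover $\Omega$ by finitely many open balls $U$, each having a partner ball $V\subset(0,1)^d$ such that all distances between $U$ and $V$ lie in $[0.1,0.4]$. For each coordinate vector $n$, choose a continuous $b$ supported in $V$ with $\int b=0$ and $\int b(y)\,y\,dy=-n$. For $p\in P\cap U$, average over $q\in Q$:
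$$\mathbb E_q\,b(q)h_w(p,q)=w_p\cdot\mathbb E_q\,b(q)(p-q)-\mathbb E_q\,b(q)\,(p-q)\cdot w_q .$$
The first average on the right tends to $n$. The second tends to zero, because $w\to0$ weakly on $Q$. Both limits are uniform in $p$.

By (15), the left side tends to zero in mean square on $P\cap U$. Since $\mathbb E_p|w_p|^2$ is bounded, so does $w_p\cdot n$. Summing over $n$ and $U$ gives $\|v-\bar v\|_2\to0$, which contradicts (3). ∎

## 5 A Worst-Case Example

Squared distances in a lattice are integers, which leaves room for a small stretch.

**Theorem 3 (Stretched Lattice).** *For every $d\ge2$ and $N\ge2$ there are a set $X$ with exactly one item per cell and a map $\phi$ preserving the complete ranking of distances, such that*
$$E_\infty\ge E_2\ge c\varepsilon^2 .$$
*The ranking can be taken to have no ties.*

**Proof:** Let $M_t=\operatorname{diag}(\sqrt{1+t},1,\dots,1)$ and $t=\varepsilon^2/4$. For each cell centre $y_i$, put $x_i=M_ty_i$ and $\phi(x_i)=M_{2t}y_i$. Each $x_i$ stays in the interior of its cell.

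If $y_i-y_j=\varepsilon n$ with $n\in\mathbb Z^d$, the two squared distances are
$$\varepsilon^2(|n|^2+tn_1^2)\qquad\text{and}\qquad\varepsilon^2(|n|^2+2tn_1^2).$$
Since $2tn_1^2<1$, both are ranked lexicographically by $(|n|^2,n_1^2)$.

The map $\phi$ stretches the first coordinate by a factor $1+\kappa$ with $\kappa\asymp\varepsilon^2$. If $S$ is a similarity of scale $\sigma$, the linear part $L$ of $S\circ\phi$ has both $\sigma$ and $\sigma(1+\kappa)$ as singular values. Hence $\|L-I\|\ge\kappa/(2+\kappa)$. The empirical covariance of $X$ is at least $I/16$, so $\|S\circ\phi-\mathrm{id}\|_2\ge\|L-I\|/4\ge c\varepsilon^2$.

To remove ties, add $\delta M_t^{-1}w_i$ to $x_i$ and $\delta M_{2t}^{-1}w_i$ to its image. In both configurations the squared distance changes by $2\delta(y_i-y_j)\cdot(w_i-w_j)+O(\delta^2)$. For generic $w_i$, the linear terms differ from pair to pair. For small $\delta>0$ all ties are therefore broken in the same way, and the error bound persists. ∎

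## 6 DISCUSSION

Theorems 2 and 3 settle the worst-case root-mean-square accuracy of ordinal embedding from complete rankings. It is $\Theta(\varepsilon^2)$ for $d\ge3$ and $\varepsilon^{2-o(1)}$ for $d=2$, so the lattice is essentially the least informative dense configuration. The elimination step of Lemma 1 is what makes the unknown monotone function tractable: it leaves a Lipschitz function of one variable, whose Fourier decay can be set against the spectrum of the distances.

The exact exponent is not determined here for the maximal error, nor for triple comparisons. In those cases, which include the formulation of [5], Theorems 1 and 3 confine it to
$$\Big[\,2-\frac2{d+1},\ 2\,\Big].$$
It therefore exceeds its one-dimensional value and tends to $2$ as $d$ grows. Whether it equals $2$ for every $d\ge2$ remains open, as does the need for a subpolynomial factor in the plane. The constants come from compactness and are not explicit.

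## References

[1] E. Arias-Castro. Some theory for ordinal embedding. *Bernoulli* 23, 2017. arXiv:1501.02861.

[2] E. Arias-Castro, C. Berenfeld and D. Kane. Theoretical foundations of ordinal multidimensional scaling, including internal unfolding and external unfolding. arXiv:2310.00211.

[3] E. Coda and E. Arias-Castro. Theoretical foundations of ordinal spherical multidimensional scaling. arXiv:2609.07852.

[4] J. Díaz, C. McDiarmid and D. Mitsche. Learning random points from geometric graphs or orderings. arXiv:1809.09879.

[5] J. S. Ellenberg and L. Jain. Convergence rates for ordinal embedding. arXiv:1904.12994.

[6] K. J. Falconer. On the Hausdorff dimensions of distance sets. *Mathematika* 32, 1985.

[7] L. Guth, N. Solomon and H. Wang. Incidence estimates for well spaced tubes. *Geom. Funct. Anal.* 29, 2019.

[8] A. Iosevich and M. Rudnev. On distance measures for well-distributed sets. arXiv:math/0601501.

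[9] L. Jain, K. Jamieson and R. Nowak. Finite sample prediction and recovery bounds for ordinal embedding. *NeurIPS*, 2016.

[10] M. Kleindessner and U. von Luxburg. Uniqueness of ordinal embedding. *COLT*, 2014.

[11] J. B. Kruskal. Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis. *Psychometrika* 29, 1964.

[12] P. Mattila. Spherical averages of Fourier transforms of measures with finite energy; dimension of intersections and distance sets. *Mathematika* 34, 1987.

[13] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.

[14] H. L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.

[15] OpenAI. The Falconer distance conjecture in all dimensions; The higher-dimensional Erdős distinct-distances conjecture. Preprints, github.com/openai/math, 2026.

[16] K. Pelckmans. MINLIP for the identification of monotone Wiener systems. arXiv:1006.4832.

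[17] R. N. Shepard. Metric structures in ordinal data. *J. Math. Psychology* 3, 1966.
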